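\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}

\title{Causal inference from time series of unknown Markov order:\\ the limits of marginal integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The total effect of an intervention in a stationary time series can be estimated by adjusting for the past. Li, Ernest and B\"uhlmann obtained the rate $n^{-2/5}$ for smooth, strongly mixing Markov processes, given a fixed upper bound on the Markov order. We study what is possible without this bound. Our processes take values in a cube and have no instantaneous effects. Their transition densities are uniformly bounded above and below, with uniformly bounded partial derivatives up to order $d$. Under strong mixing no estimator is uniformly consistent, even if the mixing is geometric with an arbitrarily small ratio and the order is at most $c\log n$. Under absolute regularity, with a geometric or summable polynomial bound whose leading constant is large enough, the minimax rate at a fixed intervention value is
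$$\big\{(\log\log n)^2/\log n\big\}^{2d/(2d+1)}.$$
Marginal integration over a slowly growing number of lags attains this rate without knowledge of the smoothness or the mixing bound. The proof yields a sharp bound on the bias caused by adjusting for too few lags. For the effect at lag one, even one-dependence does not restore a polynomial rate.
\end{abstract}

\section{Introduction}

Covariate adjustment requires a valid adjustment set, and finding one is usually the hardest step of a causal analysis. Time series offer a way around it. If all components of a process $(\bX_t)$ are observed and do not act on each other instantaneously, then the past is a valid adjustment set. For a Markov process of order $p_0$, an intervention component $X_t$ and a response component $Y_t$,
\begin{equation}\label{eq:effect}
\theta:=\E[Y_s\mid \mathrm{do}(X_0=x)]
=\E\big[\,\E[Y_s\mid X_0=x,\bX_{-1},\ldots,\bX_{-p}]\,\big]\qquad\text{for all }p\ge p_0 .
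\end{equation}
Li, Ernest and B\"uhlmann \cite{LEB} estimate the right-hand side by marginal integration. For a fixed $p\ge p_0$, their Theorem~1 gives the rate $n^{-2/5}$ under smoothness and strong mixing. The only structural input is the bound $p$.

One may hope to remove this input as well. The simulations in \cite{LEB} are insensitive to $p$, and they include ARMA and GARCH models, which have no finite order. Moreover, a mixing process forgets its past, so remote lags might seem harmless.

An example shows what can go wrong. Attach a random sign to every pattern of $q$ consecutive observations. Let the sign of the current pattern tilt both the distribution of the next observation and its effect on later ones. The pattern is then a confounder. If $q$ is a large multiple of $\log n$, no pattern occurs twice in the sample, and the data look like independent noise. The question is whether smoothness and mixing, with constants that do not depend on $q$, exclude such a mechanism.

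The answer depends on the kind of mixing. For uniformly smooth and positive transition densities on a cube (Assumption~\ref{ass}), we prove the following.
\begin{itemize}
\item Geometric strong mixing does not permit uniformly consistent estimation of $\theta$ (Theorem~\ref{thm:alpha}).
\item Any fixed rate of absolute regularity does. For geometric or summable polynomial bounds with a large enough constant, the minimax rate is $\{(\log\log n)^2/\log n\}^{2d/(2d+1)}$, where $d$ is the number of derivatives (Theorem~\ref{thm:beta}).
\item Under the same bounds, the worst-case bias from adjusting for only $p$ lags has the exact order $(\log p/p)^{2d/(2d+1)}$ (Theorem~\ref{thm:bias}).
\item For $s=1$, the minimax risk over one-dependent processes is still at least a negative power of $\log n$ (Theorem~\ref{thm:one}).
\end{itemize}

\subsection{Related work and our contribution}

Marginal integration goes back to \cite{LN}. It was analysed in \cite{FHM} and applied to causal inference from independent data in \cite{EB}. With an adjustment set of fixed dimension, doubly robust and higher-order estimators need less smoothness \cite{KMMS,BK}. For time series, Ballinari and Wehrli \cite{BW} obtain the parametric rate for discrete treatments and a fixed number of controls. Yu et al.\ \cite{YCDL} allow a growing number of controls in a linear response model. Both papers assume that the nuisance functions are estimated fast enough. We know of no earlier minimax rate for \eqref{eq:effect} when the length of the required adjustment is unrestricted.

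The closest lower bounds concern independent data. Robins and Ritov \cite{RR} rule out uniform consistency in the absence of smoothness, and Robins et al.\ \cite{RTLV} give lower bounds over H\"older classes of fixed dimension. We borrow their device of perturbing the treatment and the response mechanism together, so that nothing is visible until two observations share a cell. The role of $\log n$ as the longest estimable block length is classical \cite{MS}. Rates for Markov approximations are available when the influence of remote lags on the transition law is assumed to decay \cite{CT}. We make no such assumption.

Our contribution is to quantify how much confounding by remote lags is compatible with mixing. For the lower bounds we construct exactly stationary processes whose derivatives and mixing coefficients are controlled uniformly in the order. The construction uses softmax weights, whose dimension-free derivative bounds are familiar from \cite{CCK}, and the four-cycle bound on an operator norm, familiar from quasi-random graphs \cite{CGW}. The upper bound uses the product form of the bias from the doubly robust literature and the chain rule for excess entropy \cite{CF}. We combine these with a bound on the information between past and future in terms of absolute regularity.

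\section{Marginal integration when the order is unknown}

\subsection{The setting and the estimator}

Fix integers $l,d,s\ge1$, a constant $L\ge2$ and a point $x\in(0,1)$. Let $X_t$ and $Y_t$ be two fixed components of $\bX_t\in[0,1]^l$. They may coincide, so the univariate case is included. We write $\bX_{a:b}=(\bX_a,\ldots,\bX_b)$.

\begin{assumption}\label{ass}
The process $(\bX_t)_{t\in\mathbb Z}$ is strictly stationary and Markov of some finite order $p_0$. Its transition density $\kappa(\mathbf y\mid\mathbf z)$ has the following properties.
\begin{enumerate}
\item It is a product of $l$ conditional densities, one for each component of $\mathbf y$.
\item It satisfies $1/L\le\kappa\le L$.
\item Its partial derivatives of orders $1,\ldots,d$ in the $(p_0+1)l$ scalar arguments are continuous, and each is bounded by $L$ in absolute value.
\end{enumerate}
\end{assumption}

The first condition expresses the absence of instantaneous effects. Let $\cP$ be the class of all such processes, with arbitrary $p_0$. For $\cQ\subset\cP$, the minimax risk is
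$$R_n(\cQ)=\inf_{\hat\theta}\sup_{P\in\cQ}\E_P\big|\hat\theta(\bX_{1:n})-\theta(P)\big| .$$
Let $m_p(u,\mathbf z)$ be the continuous version of $\E[Y_s\mid X_0=u,\bX_{-p:-1}=\mathbf z]$, and put $\theta_p=\E\,m_p(x,\bX_{-p:-1})$. Thus $\theta_p=\theta$ for $p\ge p_0$.

We use three measures of dependence between $(\bX_t)_{t\le0}$ and $(\bX_t)_{t\ge k}$. The strong mixing coefficient $\alpha(k)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ and $B$ of these two parts. The coefficient $\rho(k)$ is their maximal correlation. The coefficient of absolute regularity $\beta(k)$ is the total variation distance between their joint law and the product of their marginal laws. All three are nonincreasing, and $4\alpha(k)\le\rho(k)$ and $2\alpha(k)\le\beta(k)\le1$; see \cite{Bradley}.

Our estimator is marginal integration of a histogram regression. For $p\ge2$, divide $[0,1]$ into $p^3$ equal intervals, and let $I_x$ be the one containing $x$. This also divides $[0,1]^{pl}$ into cubes. On a cube $B$, let $\hat m$ be the average of $Y_{t+s}$ over those $t\in[p+1,n-s]$ with $X_t\in I_x$ and $\bX_{t-p:t-1}\in B$. If there are none, let $\hat m=0$ on $B$. Define
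\begin{equation}\label{eq:est}
\hat\theta_p=(n-p-s)^{-1}\sum_{t=p+1}^{n-s}\hat m(\bX_{t-p:t-1}),
\qquad p_n=\Big\lfloor\frac{\log n}{10\,l\log\log n}\Big\rfloor .
\end{equation}

\subsection{Strong mixing}

\begin{theorem}\label{thm:alpha}
Let $\gamma\in(0,1)$ and $c>0$. Let $\cQ_n$ consist of the processes in $\cP$ that have order at most $c\log n$ and satisfy $\rho(k)\le\gamma^k$ for all $k\ge1$. Then
$$\liminf_{n\to\infty}R_n(\cQ_n)>0 .$$
In particular, the same holds with $\alpha(k)$ in place of $\rho(k)$.
\end{theorem}

\begin{remark}\label{rem:smooth}
The smoothness required in \cite{LEB} increases with the order. The processes in our proof have $C^\infty$ transition densities. For every $j$, their derivatives of order $j$ are bounded uniformly in $n$. The same is true of $m_{p_0}$ and of the density of $(X_0,\bX_{-p_0:-1})$, which is also uniformly bounded away from zero. There is no conflict with Theorem~1 of \cite{LEB}, where the order is fixed.
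\end{remark}

\begin{remark}
The order $c\log n$ is optimal up to a factor $\log\log n$. By Lemma~\ref{lem:est}, $\hat\theta_{p_n}$ is uniformly consistent over the processes in $\cP$ that have order at most $p_n$ and obey a fixed summable bound on $\alpha(k)$.
\end{remark}

\subsection{Absolute regularity}

For a sequence $b=(b_k)_{k\ge1}$ of nonnegative numbers, put
$$\cB(b)=\{P\in\cP:\ \beta(k)\le b_k\text{ for all }k\ge1\},\qquad
r_n=\Big(\frac{(\log\log n)^2}{\log n}\Big)^{2d/(2d+1)} .$$
The lower bounds in this subsection require that
\begin{equation}\label{eq:b}
b_k\ge1\ \text{ for }k\le s+3,\qquad b_k\ge\gamma^k\ \text{ for all $k$ and some }\gamma\in(0,1).
\end{equation}
Geometric and polynomial bounds satisfy \eqref{eq:b} if their leading constant is large enough.

\begin{theorem}\label{thm:beta}\hspace{0.5cm}
\begin{enumerate}
\item[(i)] If $b_k\to0$, then $R_n(\cB(b))\to0$.
\item[(ii)] If $\sum_kb_k<\infty$, then $\sup_{P\in\cB(b)}\E_P|\hat\theta_{p_n}-\theta|=O(r_n)$.
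\item[(iii)] If \eqref{eq:b} holds, then $\liminf_n R_n(\cB(b))/r_n>0$.
\end{enumerate}
Hence $R_n(\cB(b))\asymp r_n$ for every summable sequence satisfying \eqref{eq:b}.
\end{theorem}

The estimator does not use $d$, $L$ or $b$. The rate in (ii) comes from the omitted lags, whose contribution is described by the next result.

\begin{theorem}\label{thm:bias}
There is a constant $C=C(l,d,s,L,x)$ such that, for all $P\in\cP$ and $p\ge2$,
$$|\theta-\theta_p|\le C\Big\{\frac{\log p}{p}\Big(1+\sum_{k=1}^{p-1}\beta(k)\Big)\Big\}^{2d/(2d+1)} .$$
If $b$ is summable and satisfies \eqref{eq:b}, then $\sup_{P\in\cB(b)}|\theta-\theta_p|\asymp(\log p/p)^{2d/(2d+1)}$ as $p\to\infty$.
\end{theorem}

\begin{remark}
The two factors $\log\log n$ in $r_n$ have different sources. One arises because the estimator can afford only about $\log n/\log\log n$ lags. The other is the $\log p$ in Theorem~\ref{thm:bias}. A few consecutive observations can carry information of order $\log p$ that links past and future. This link disappears when they are deleted, so it escapes $\beta(k)$ beyond the first few lags.
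\end{remark}

\subsection{One-dependent processes}

A process is one-dependent if $\beta(2)=0$. All its mixing coefficients then vanish from lag two on, and $\theta=\E Y_0$ for $s\ge2$. The remaining effect is still hard to estimate.

\begin{theorem}\label{thm:one}
Let $s=1$, and let $\cQ$ be the class of one-dependent processes in $\cP$. Then
$$\liminf_{n\to\infty}\,(\log n)^{2d+1}R_n(\cQ)>0 .$$
\end{theorem}

Theorem~\ref{thm:beta}(ii) gives $R_n(\cQ)=O(r_n)$ for this class. We do not determine the exact power of $\log n$. The lower bounds are proved in Appendix~\ref{app:lower} and the upper bounds in Appendix~\ref{app:upper}.

\section{Conclusions}

Under Assumption~\ref{ass}, mixing cannot take the place of a bound on the Markov order. Geometric strong mixing leaves the causal effect without a uniformly consistent estimator. Absolute regularity restores consistency. For summable bounds satisfying \eqref{eq:b}, the best rate is logarithmic and marginal integration attains it.

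These are worst-case statements. They do not contradict good performance in particular ARMA or GARCH models, where the influence of a remote lag, given the more recent ones, decays quickly. They show that such decay is a separate assumption which does not follow from smoothness and fast mixing.

\appendix

\section{Proofs of the lower bounds}\label{app:lower}

\begin{proof}[Sketch of the proofs]
We compare the law $P_0$ of independent uniform vectors, for which $\theta=1/2$, with a randomly chosen process of order about $q$. A perturbation of size $\delta$ moves $\theta$ by a multiple of $\delta^2$. It cannot be detected unless two windows of length $q$ fall into the same cell. The dependence between past and future is described by an integral operator. A fourth-moment calculation bounds its operator norm, and hence $\rho(k)$. A second-moment calculation bounds its Hilbert--Schmidt norm, and hence $\beta(k)$. The details follow.
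\end{proof}

\paragraph{The processes.}
In this appendix the $\bX_t$ also serve as integration variables, and integrals are Lebesgue integrals over unit cubes. Fix $C^\infty$ functions $\eta,\xi_0:\mathbb R\to[-1,1]$ with integral zero such that
\begin{itemize}
\item $\eta$ is supported in $[0,x/2]$ and $c_\eta:=-\int y\,\eta(y)\,dy>0$;
\item $\xi_0$ is supported in $[-1/2,1/2]$ and $\xi_0(0)=1$.
\end{itemize}
For $0<h\le h_0:=\min(x,1-x)$, put $\xi(u)=\xi_0((u-x)/h)$. Then $\int\xi^2\le h$ and $\xi\eta\equiv0$. Whether or not $X_t$ and $Y_t$ are the same component,
\begin{equation}\label{eq:zero}
\int\xi(X_t)\,d\bX_t=\int\eta(Y_t)\,d\bX_t=\int\xi(X_t)\eta(Y_t)\,d\bX_t=0 .
\end{equation}

Fix $\delta_0\in(0,1/50]$ with $(1+\delta_0)^s-1\le c_\eta/2$ and $(1-\delta_0)^s\ge1/2$. Let $0<\delta\le\delta_0$, and let $q\ge\max(16,2s+2)$ be even. Let $\psi:[0,1]^{q+1}\to[-1,1]$ be a smooth function whose integral in its first argument vanishes identically. Define
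\begin{equation}\label{eq:kernel}
w_t=\delta\,\psi(X_{t-q-1},\ldots,X_{t-1})\,\xi(X_t),\qquad
\kappa_t=(1+w_t)\Big(1+\frac{w_{t-s}}{1+w_{t-s}}\,\eta(Y_t)\Big).
\end{equation}
By \eqref{eq:zero}, $\kappa_t$ is a transition density for $\bX_t$ of order $p_0=q+s+1$. It factorises over the components and lies in $[1/2,2]$. Lemma~\ref{lem:law} identifies a stationary process $P_\psi$ with this transition density.

Suppose that the derivatives of order $j$ of $\psi$ and $\xi$ are bounded by $C_j\Lambda^j$, where $\Lambda\ge1$ and $C_j$ does not depend on $q$. By the product and chain rules, the derivatives of order $j\ge1$ of $\kappa_t$ are bounded by $C'_j\delta\Lambda^j$. Hence there is a constant $c_*>0$, independent of $q$ and $\Lambda$, such that
\begin{equation}\label{eq:member}
\delta\Lambda^d\le c_*\quad\Longrightarrow\quad P_\psi\in\cP .
\end{equation}

\paragraph{The prior.}
Let $0<\epsilon\le1/12$ and let $M\ge16$ be an integer. Put
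$$\nu=(12\epsilon)^{1/2},\qquad \mu=M^{-1/2},\qquad V_t=(X_{t-q},\ldots,X_{t-1}).$$
Take the functions $\chi_\omega$ of Lemma~\ref{lem:cells}, whose supports we call cells. Under the prior $\Pi$, let the variables $\varphi^\omega$ and $a^\omega$ be independent and uniform on $[0,1]$ and on $\{0,\ldots,M-1\}^q$, respectively. Set
\begin{equation}\label{eq:psi}
\psi(u,z)=\sum_\omega\chi_\omega(z)\cos\{2\pi(u+a^\omega\cdot z+\varphi^\omega)\}.
\end{equation}
Then $\int\psi^2\ge1/4$, and \eqref{eq:member} applies with $\Lambda=\max(h^{-1},M,\epsilon^{-2})$.

Consider the density $f_{[1,n]}$ of the sample, given in \eqref{eq:density}. If no two of the $V_t$ occurring in it lie in a common cell, its factors are independent under $\Pi$ and have mean one. By Lemma~\ref{lem:cells}(d), we therefore have $\E_\Pi f_{[1,n]}=1$ outside a set of volume at most $n^2\nu^q$. Lemma~\ref{lem:test} now shows that, for any class $\cQ$ containing $P_0$,
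\begin{equation}\label{eq:master}
n^2\nu^q\le\tfrac14\ \text{ and }\ \Pi(P_\psi\in\cQ)\ge\tfrac34
\quad\Longrightarrow\quad R_n(\cQ)\ge c_\eta\delta^2/128 .
\end{equation}

\paragraph{The dependence kernel.}
For $k\ge1$, put $\mathbf u=\bX_{1-p_0:0}$, $\mathbf g=\bX_{1:k-1}$ and $\mathbf v=\bX_{k:k+p_0-1}$. We call $\{1,\ldots,k-1\}$ the gap. Let $D_k(\mathbf u,\mathbf v)$ be the joint density of $(\mathbf u,\mathbf v)$ under $P_\psi$ minus the product of the marginal densities. We regard $D_k$ as an integral operator on $L^2([0,1]^{p_0l})$.

\begin{proof}[Proof of Theorem~\ref{thm:alpha}]
Take $h=h_0$. Choose $M$ with $4\mu\le\gamma^{20}/2$, and $\epsilon$ with $\nu<\min(\gamma^{10}/4,e^{-3/c})$. Let $q$ be the largest even integer with $q+s+1\le c\log n$. Then $n^2\nu^q\to0$. By Lemma~\ref{lem:moments} and Markov's inequality,
\begin{align*}
\sum_{k=1}^{q/2}\Pi\big(2\|D_k\|_\op>\gamma^{5k}\big)
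&\le16\sum_{k=1}^{q/2}\gamma^{-20k}\big\{64\,\delta^24^{k+s}\mu^{(k-s-3)_+}+(4\nu)^q\big\}\\
&\le C\delta^2+8q\,(4\nu\gamma^{-10})^q ,
\end{align*}
where $C$ depends on neither $n$ nor $\delta$. The last term tends to zero. Fix $\delta>0$ so small that $C\delta^2\le1/8$ and \eqref{eq:member} applies. For large $n$, Lemma~\ref{lem:bridge}(b) gives $\Pi(P_\psi\in\cQ_n)\ge3/4$, and \eqref{eq:master} proves the theorem.

The parameters $h,M,\epsilon,\delta$ do not depend on $n$, and the density \eqref{eq:density} of $p_0+1$ consecutive vectors has only $s+1$ nontrivial factors. Also, $m_{p_0}$ is a ratio of integrals of the product of $s+1$ transition densities. This gives the claims of Remark~\ref{rem:smooth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beta}(iii) and of the lower bound in Theorem~\ref{thm:bias}]
For large even $q$, take
$$h=(\log q/q)^{1/(2d+1)},\qquad M=\lfloor1/h\rfloor,\qquad\epsilon=h^{1/2},\qquad\delta=c_0h^d .$$
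Then $\Lambda=1/h$ and $q\delta^2h=c_0^2\log q$. Put $\zeta=1/(6d+3)$. For large $q$ we have $\mu\le q^{-\zeta}$ and $4\nu\le q^{-\zeta/2}$. Fix $0<c_0\le c_*$ with $12c_0^2\le\zeta/2$. Then $P_\psi\in\cP$.

For $s+4\le k\le q/2$ we have $k-s-3\ge k/(s+4)\ge1$. Lemma~\ref{lem:moments} therefore gives
$$\E_\Pi\|D_k\|_\HS^2\le2^kq^{\zeta/2-\zeta(k-s-3)}+q^{-\zeta k}\le2\big(2q^{-\zeta/(2s+8)}\big)^k .$$
It follows that
$$\sum_{k=s+4}^{q/2}\Pi\big(2\|D_k\|_\HS>\gamma^{5k}\big)\le8\sum_{k\ge1}\big(2\gamma^{-10}q^{-\zeta/(2s+8)}\big)^k\longrightarrow0 .$$
By Lemma~\ref{lem:bridge}(b), with prior probability tending to one, $\beta(k)\le\gamma^k$ for all $k\ge s+4$. In view of \eqref{eq:b}, $\Pi(P_\psi\in\cB(b))\to1$.

Now let $q$ be the smallest even integer above $(6/\zeta)\log n/\log\log n$. Then $n^2\nu^q\le n^2q^{-\zeta q/2}\to0$. Since $\delta^2\asymp(\log q/q)^{2d/(2d+1)}\asymp r_n$, \eqref{eq:master} proves Theorem~\ref{thm:beta}(iii).

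For Theorem~\ref{thm:bias}, let $q$ instead be the even number in $\{p+s,p+s+1\}$, and pick $\psi$ with $P_\psi\in\cB(b)$. By \eqref{eq:density}, any $q+1$ consecutive vectors are independent and uniform. Thus $\theta_p=1/2$, whereas $\theta\ge1/2+c_\eta\delta^2/16$ by Lemma~\ref{lem:law}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
We keep \eqref{eq:kernel} with $h=h_0$ and change the prior. Let $q$ be the smallest even integer above $3\log_2n$. Choose smooth functions $v_0,v_1,v_*$ with values in $[-1,1]$ and integral zero, supported in
$$(0,\tfrac12),\qquad(\tfrac12,1-\tfrac1q),\qquad(1-\tfrac1q,1),$$
respectively. By smoothing step functions at scale $1/q$, we can arrange that $\int(v_0^2+v_1^2)\ge1-C/q$, that $\int v_*^2\ge1/(Cq)$, and that derivatives of order $j$ are at most $C_jq^j$. With independent uniform signs $\sigma_\omega$, put
$$\psi(u,z)=v_*(u)\sum_{\omega\in\{0,1\}^q}\sigma_\omega\prod_{j=1}^qv_{\omega_j}(z_j).$$
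The summands have disjoint supports. Hence $\int\psi^2$ is at least a constant times $1/q$, and \eqref{eq:member} applies with $\Lambda=q$ and $\delta=c_*q^{-d}$.

We show that $D_2=0$, using the expansion in Lemma~\ref{lem:bridge}(a). For large $q$, the support of $v_*$ is disjoint from those of $v_0,v_1,\xi$ and $\eta$. Therefore $w_tw_{t'}\equiv0$ whenever $0<t'-t\le q+1$. In a bridging collection with a nonzero product, there are thus two possibilities for time~$1$.
\begin{itemize}
\item It lies in exactly one span. The product then depends on $\bX_1$ through a linear combination of $v_*(X_1)$, $v_0(X_1)$, $v_1(X_1)$, $\xi(X_1)$ and $\eta(Y_1)$.
\item It is the right end of a long span and the left end of the next span. The product then depends on $\bX_1$ through the factor $\eta(Y_1)v_*(X_1)$.
\end{itemize}
In both cases the integral over $\bX_1$ vanishes. So $D_2=0$, and $P_\psi$ is one-dependent by the Markov property.

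Under $P_0$, the indicators $1\{X_t>1/2\}$ are independent fair bits. Two different windows of length $q$ carry the same bits with probability $2^{-q}$. Hence $\E_\Pi f_{[1,n]}=1$ outside a set of volume at most $n^22^{-q}\le1/n$. By Lemma~\ref{lem:test}, $R_n(\cQ)$ is at least a constant times $\delta^2/q\asymp(\log n)^{-2d-1}$.
\end{proof}

\subsection{Lemmata}

Lemmas~\ref{lem:law}--\ref{lem:bridge} hold for every $\psi$ admitted in \eqref{eq:kernel}. We call $w_t$ the \emph{short term} with index $t$ and span $[t-q-1,t]$. We call $w_t\eta(Y_{t+s})$ the \emph{long term} with index $t$ and span $[t-q-1,t+s]$.

\begin{lemma}\label{lem:law}
There is a stationary process $P_\psi$ with transition density \eqref{eq:kernel} whose density on any finite interval $I$ of times is
\begin{equation}\label{eq:density}
f_I=\prod_t\Big(1+w_t\,1\{[t-q-1,t]\subset I\}+w_t\,\eta(Y_{t+s})\,1\{[t-q-1,t+s]\subset I\}\Big).
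\end{equation}
Its causal effect satisfies $\theta(P_\psi)\ge\frac12+\frac14c_\eta\delta^2\int\psi^2$.
\end{lemma}

\begin{proof}
Only the factor with index $a+q+1$ in $f_{[a,b]}$ can involve $\bX_a$, and its integral over $\bX_a$ is one. Hence
\begin{equation}\label{eq:left}
\int f_{[a,b]}\,d\bX_a=f_{[a+1,b]} .
\end{equation}
By iteration, the positive function $f_I$ is a probability density. If $[a,b]$ contains at least $p_0$ times, comparing the factors with indices $b+1$ and $b+1-s$ gives $f_{[a,b+1]}=f_{[a,b]}\kappa_{b+1}$. Together with \eqref{eq:left}, this shows that $f_{[1,p_0]}$ is invariant and proves \eqref{eq:density}.

Since $\eta(x)=0$ and $\int\eta=0$, the conditional density of $X_0$ at $x$ given the past is $1+w_0$. Thus $\theta=\int Y_sf_{[-p_0,s]}/(1+w_0)$, where $X_0=x$ is fixed and all other variables are integrated. Using \eqref{eq:left} to remove the times before $-q-1$, we obtain
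$$\theta=\int Y_s\Big\{1+w_0\eta(Y_s)-\frac{w_0^2}{1+w_0}\eta(Y_s)\Big\}\prod_{t=1}^s(1+w_t).$$
The first summand contributes $1/2$, as one sees by integrating $X_{-q},\ldots,X_{s-q-1}$ in this order. The second vanishes on integrating $X_{-q-1}$. For the third, the choice of $\delta_0$ gives
$$-\int Y_s\,\eta(Y_s)\prod_{t=1}^s(1+w_t)\,d\bX_s\ge c_\eta/2 .$$
Finally, $w_0^2/(1+w_0)\ge\delta^2\psi^2/2$ at $X_0=x$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $\Pi$ be a prior under which $\int\psi^2\ge v$. Suppose that $P_0\in\cQ$, that $\Pi(P_\psi\in\cQ)\ge3/4$, and that $\E_\Pi f_{[1,n]}=1$ outside a set of volume at most $1/4$. Then $R_n(\cQ)\ge c_\eta\delta^2v/32$.
\end{lemma}

\begin{proof}
Put $\Delta=c_\eta\delta^2v/4$ and $A=\{\hat\theta\ge1/2+\Delta/2\}$. Then
$$P_0(A^c)-\tfrac14\le\E_\Pi P_\psi(A^c)\le\tfrac14+\sup_{P_\psi\in\cQ}P_\psi(A^c),$$
where the supremum is over $\psi$ with $\int\psi^2\ge v$. So either $P_0(A)$ or this supremum is at least $1/4$. By Lemma~\ref{lem:law}, the corresponding error is at least $\Delta/2$.
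\end{proof}

A \emph{collection} is a set of terms with distinct indices whose spans lie in $[1-p_0,k+p_0-1]$. It is \emph{bridging} if, for every $j\in\{0,\ldots,k-1\}$, one of its spans contains both $j$ and $j+1$. Let $H(\mathbf u,\mathbf g,\mathbf v)$ be the sum, over all bridging collections, of the product of their terms.

\begin{lemma}\label{lem:bridge}
(a) We have $D_k=\int H\,d\mathbf g$.

(b) Let $1\le k_0\le q/2$. If $2\|D_k\|_\op\le\gamma^{5k}$ for $k_0\le k\le q/2$, then $\rho(k)\le\gamma^k$ for all $k\ge k_0$. The same implication holds with $\|\cdot\|_\HS$ and $\beta$ in place of $\|\cdot\|_\op$ and $\rho$.
\end{lemma}

\begin{proof}
(a) Expand $f_{[1-p_0,k+p_0-1]}$ as a sum over all collections. A collection that fails to bridge at $j$ splits into a left group, with spans in $(-\infty,j]$, and a right group, with spans in $[j+1,\infty)$. If the last time covered by the left group is in the gap, integration at that time gives zero by \eqref{eq:zero}. If the first time covered by the right group is in the gap, only one term involves that time, and it does so through the first argument of $\psi$. Integration again gives zero. The remaining non-bridging collections are exactly those in which every span lies in $[1-p_0,0]$ or in $[k,k+p_0-1]$. Their sum is the product of the two marginal densities.

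(b) Let $f$ be the density of $p_0$ consecutive vectors. By \eqref{eq:density}, $f\ge(1-\delta)^s\ge1/2$. Let $T_k$ have the kernel $D_k(\mathbf u,\mathbf v)/\sqrt{f(\mathbf u)f(\mathbf v)}$. Then $\|T_k\|\le2\|D_k\|$ in both norms. The Markov property and the Cauchy--Schwarz inequality give
$$\rho(k)=\|T_k\|_\op,\qquad \beta(k)=\tfrac12\int|D_k|\le\|T_k\|_\HS,\qquad T_{k+k'+p_0-1}=T_kT_{k'} .$$
This settles $k\le K:=q/2$. For $k>K$, let $j\ge1$ be maximal with $jK+(j-1)(p_0-1)\le k$. Since $p_0\le3K$, we have $k\le5jK$. By monotonicity, the coefficient at lag $k$ is at most $\|T_K^j\|\le\|T_K\|^j\le\gamma^{5jK}\le\gamma^k$.
\end{proof}

\begin{lemma}\label{lem:cells}
For $0<\epsilon\le1/12$ there are finitely many $C^\infty$ functions $\chi_\omega:[0,1]^q\to[0,1]$ with the following properties.
\begin{enumerate}
\item[(a)] Their supports are disjoint and have Euclidean diameter at most $2\epsilon\sqrt q$.
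\item[(b)] $\int\sum_\omega\chi_\omega^2\ge1/2$.
\item[(c)] Their partial derivatives of order $j$ are bounded by $C_j\epsilon^{-2j}$, where $C_j$ depends only on $j$.
\item[(d)] Let $V,V'$ be random vectors such that some $m\ge q/2$ coordinates of $V-V'$ have a joint density bounded by one. Then $V$ and $V'$ lie in a common cell with probability at most $\nu^q$. This applies to $V_t$ and $V_{t'}$ under $P_0$ whenever $t\ne t'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Omega$ be a maximal $\epsilon\sqrt q$-separated subset of $[0,1]^q$. With $\tau=16/\epsilon^2$, put
$$G_\omega(z)=\frac{e^{-\tau|z-\omega|^2/2}}{\sum_{\omega'\in\Omega}e^{-\tau|z-\omega'|^2/2}},\qquad\chi_\omega=\phi(G_\omega).$$
Here $\phi:[0,1]\to[0,1]$ is a fixed smooth function that is zero on $[0,2/3]$ and one on $[3/4,1]$. On the support of $\chi_\omega$ we have $G_\omega\ge2/3$. So $\omega$ is the unique nearest point of $\Omega$, and it is within distance $\epsilon\sqrt q$. This proves (a).

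Let $\bar\omega(z)=\sum_\omega G_\omega(z)\,\omega\in[0,1]^q$. Then $\partial_iG_\omega=\tau G_\omega(\omega_i-\bar\omega_i)$, and therefore
$$\sum_{i=1}^q\partial_i\bar\omega_i=\frac\tau2\sum_{\omega,\omega'}G_\omega G_{\omega'}|\omega-\omega'|^2\ge\frac{\tau\epsilon^2q}{2}\big(1-\max_\omega G_\omega\big).$$
The integral of the left-hand side is at most $q$. Hence $\int(1-\max_\omega G_\omega)\le1/8$, and $\max_\omega G_\omega\ge3/4$ on a set of volume at least $1/2$. This proves (b).

For $F:\Omega^r\to\mathbb R$, write $\langle F\rangle$ for its mean when $\omega^1,\ldots,\omega^r$ are drawn independently with weights $G_\omega(z)$. Then
$$\partial_i\langle F\rangle=\tau\Big\langle F\cdot\sum_{j=1}^r(\omega_i^j-\omega_i^{r+1})\Big\rangle .$$
Starting from an indicator function, induction bounds every derivative of order $j$ of $G_\omega$ by $j!\,\tau^j$. The chain rule gives (c).

By (a), the probability in (d) is at most the volume of an $m$-dimensional ball of radius $2\epsilon\sqrt q$. This is at most $(8\pi e\,\epsilon^2q/m)^{m/2}\le(12\epsilon)^m\le\nu^q$. For $t>t'$, reveal the coordinates of $V_t-V_{t'}$ in time order. Given all variables before time $t-j$, the difference $X_{t-j}-X_{t'-j}$ is uniform on an interval of length one. So $V_t-V_{t'}$ has a density bounded by one.
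\end{proof}

\begin{lemma}\label{lem:moments}
Under the prior \eqref{eq:psi}, for $1\le k\le q/2$,
\begin{align}
\E_\Pi\|D_k\|_\HS^2&\le2^k\,e^{12q\delta^2h}\,\mu^{(k-s-3)_+}+(4\nu)^q,\label{eq:second}\\
\E_\Pi\|D_k\|_\op^4&\le64\,\delta^2\,4^{k+s}\,\mu^{(k-s-3)_+}+(4\nu)^q.\label{eq:fourth}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: the form of $H$.}
The indices occurring in $H$ lie in $[1-s,k+q+s]$. There are at most $3q$ of them, so $|H|\le(1+2\delta)^{3q}\le2^{q/4}$. Grouping the collections by their index set $S$ gives
$$H=\sum_Sc_S\prod_{t\in S}w_t,\qquad|c_S|\le2^{|S|}.$$
The functions $c_S$ do not depend on $\psi$. Only those $S$ occur for which the intervals $[t-q-1,t+s]$, $t\in S$, cover $[0,k]$. In particular, $S$ is nonempty.

Call $[t-q,t-1]$ the window of $t$, and let $W(S)$ be the union of the windows of the indices in $S$. Call $t$ \emph{early} if $t\le k+q/2$, and \emph{late} otherwise. An early window starts at a time $\le0$, and at least half of its times are $\le k-1$. At least half of the times of a late window are $\ge k$.

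Let $t^*$ be the largest early index and $t_*$ the smallest late index in $S$, when they exist. A time in the gap that is not in $W(S)$ is at least $t^*$ and at most $t_*-q-1$. By the covering property, it lies in $[t^*,t^*+s]$ or equals $t_*-q-1$. Therefore
\begin{equation}\label{eq:cover}
W(S)\text{ contains at least }(k-s-3)_+\text{ times of the gap.}
\end{equation}

\emph{Step 2: moments under the prior.}
Put $\Phi(u)=|M^{-1}\sum_{j=0}^{M-1}e^{2\pi iju}|\le1$. By Parseval's identity, $\E\,\Phi(U-U')\le\mu$ for independent uniform $U$ and $U'$. Let $w_t$ and $w'_t$ be evaluated at two configurations $\bX$ and $\bX'$. Then
\begin{equation}\label{eq:cov}
\E_\Pi w_t=0,\qquad|\E_\Pi w_tw'_t|\le\delta^2\,|\xi(X_t)\xi(X'_t)|\prod_{j=t-q}^{t-1}\Phi(X_j-X'_j).
\end{equation}
Indeed, the second expectation vanishes unless $V_t$ and $V'_t$ lie in a common cell $\omega$. In that case, average first over $\varphi^\omega$ and then over $a^\omega$.

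\emph{Step 3: the second moment.}
By Lemma~\ref{lem:bridge}(a),
$$\|D_k\|_\HS^2=\int H(\mathbf u,\mathbf g,\mathbf v)\,H(\mathbf u,\mathbf g',\mathbf v),$$
where the integral is over $\mathbf u,\mathbf g,\mathbf g',\mathbf v$. Call a configuration bad if two vectors $V_t$ and $V_{t'}$ with $t\ne t'$, from the same copy or from different copies, lie in a common cell. Variables at different times are independent and each is uniform, so the argument for Lemma~\ref{lem:cells}(d) applies to every such pair. Since $q\ge16$, the bad configurations contribute at most
\begin{equation}\label{eq:bad}
(12q)^2\,\nu^q\,2^q\le(4\nu)^q .
\end{equation}

At any other configuration, the pairs $(w_t,w'_t)$ with different $t$ are independent under $\Pi$. By \eqref{eq:cov}, only equal index sets in the two copies contribute. For such a set $S$, keep the factor $\xi(X_t)^2$ for each $t\in S$ outside the gap, and one factor $\Phi(X_j-X'_j)$ for each time $j\in W(S)$ in the gap. Bound all other factors $|\xi|$ and $\Phi$ by one. The retained factors belong to distinct times, and their integrals are at most $h$ and $\mu$, respectively. By \eqref{eq:cover}, the sum over $S$ is at most
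$$\mu^{(k-s-3)_+}(1+4\delta^2)^k(1+4\delta^2h)^{3q}.$$
This proves \eqref{eq:second}.

\emph{Step 4: the fourth moment.}
We have
$$\|D_k\|_\op^4\le\operatorname{tr}\{(D_k^*D_k)^2\}=\int\prod_{i,j\in\{1,2\}}H(\mathbf u^i,\mathbf g^{ij},\mathbf v^j).$$
Now call a configuration bad if $V_t^{ij}$ and $V_{t'}^{i'j'}$ lie in a common cell in one of three situations:
\begin{itemize}
\item $t\ne t'$;
\item $t=t'$ is early and $i\ne i'$;
\item $t=t'$ is late and $j\ne j'$.
\end{itemize}
The first is handled as in Step~3. In the other two, the copies are independent at no fewer than $q/2$ times of the window, by Step~1. Thus Lemma~\ref{lem:cells}(d) applies in all three situations. There are at most $12q$ vectors, so the bad configurations again contribute at most \eqref{eq:bad}.

At any other configuration, the pairs $(w_t^{i1},w_t^{i2})$ for early $t$ and the pairs $(w_t^{1j},w_t^{2j})$ for late $t$ use disjoint sets of cells. They are therefore independent under $\Pi$. By \eqref{eq:cov}, four index sets contribute only if they have the form
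$$S^{ij}=A_i\cup B_j,$$
where $A_1,A_2$ are sets of early indices and $B_1,B_2$ are sets of late indices. Put $N=|A_1|+|A_2|+|B_1|+|B_2|\ge1$. The contribution is at most $(4\delta^2)^N$ times a product of factors $\Phi$.

A factor $\Phi$ with independent arguments is present at every time $\ge1$ in $W(A_1\cup A_2)$, and at every time $\le k-1$ in $W(B_1\cup B_2)$. Define
$$a=\big(\max(A_1\cup A_2)-k\big)_+,\qquad b=\big(q+1-\min(B_1\cup B_2)\big)_+,$$
with the value zero for an empty set. These times include $a$ times after the gap and $b$ times before it. By \eqref{eq:cover}, they also include $(k-s-3)_+$ times inside it. Keeping one factor at each time, we bound the integral by $(4\delta^2)^N\mu^{a+b+(k-s-3)_+}$.

For given $a$ and $b$, each $A_i$ is a subset of $[1-s,k+a]$ and each $B_j$ is a subset of $[q+1-b,k+q+s]$. These intervals contain $k+s+a$ and $k+s+b$ indices. Since $(4\delta^2)^N\le16\delta^24^{-N}$ for $N\ge1$, the sum of $(4\delta^2)^N$ over the four sets is at most
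$$16\delta^2(5/4)^{2(2k+2s+a+b)}\le16\delta^2\,4^{k+s}\,2^{a+b}.$$
Finally, $\sum_{a,b\ge0}(2\mu)^{a+b}\le4$ because $\mu\le1/4$. This proves \eqref{eq:fourth}.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}

In this appendix $P\in\cP$ is arbitrary, and $C$ depends only on $(l,d,s,L,x)$. Let $J_p$ be the mutual information between $(\bX_t)_{t\le0}$ and $\bX_{1:p}$. By Assumption~\ref{ass}, $\log\kappa$ is $L^2$-Lipschitz in each scalar argument. The conditional density of $m$ consecutive vectors given their past is a product of $m$ transition densities. It therefore lies in $[L^{-m},L^m]$, and its logarithm is $mL^2$-Lipschitz in each scalar argument. Averaging over the past shows that the unconditional density has the same two properties.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:bias}]
Insert \eqref{eq:info1} into Lemma~\ref{lem:trunc}.
\end{proof}

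\begin{proof}[Proof of Theorem~\ref{thm:beta}(i) and (ii)]
Suppose that $b_k\to0$. Letting first $p$ and then $k$ tend to infinity in \eqref{eq:info2} shows that $J_p/p\to0$ uniformly over $\cB(b)$. By Lemma~\ref{lem:trunc}, $\theta_p\to\theta$ uniformly. For fixed $p$, the second term in Lemma~\ref{lem:est} tends to zero uniformly as $n\to\infty$. Letting $n\to\infty$ and then $p\to\infty$ proves (i).

If $b$ is summable, take $p=p_n$. Then $p^{4lp}\le n^{2/5}$, and Lemma~\ref{lem:est} and Theorem~\ref{thm:bias} give
$$\sup_{P\in\cB(b)}\E_P|\hat\theta_p-\theta|=O\Big((\log p/p)^{2d/(2d+1)}+1/p+n^{-1/10}\sqrt{\log n}\Big)=O(r_n).$$
This proves (ii).
\end{proof}

\subsection{Lemmata}

\begin{lemma}\label{lem:info}
Put $\lambda=2+l\log(1+pL^2)$. Then
\begin{align}
J_p&\le2\lambda\Big(1+\sum_{k=1}^{p-1}\beta(k)\Big),\label{eq:info1}\\
J_p&\le k\lambda+2p\,(\log L)\,\{2\beta(k)+e^{-k}\}\qquad\text{for }1\le k\le p.\label{eq:info2}
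\end{align}
\end{lemma}

\begin{proof}
Let $\bZ=(\bX_t)_{t\le0}$ and $\ell=\log\{f(\bX_{1:p}\mid\bZ)/f(\bX_{1:p})\}$. Then $J_p=\E\,\ell$ and $\ell\le2p\log L\le p\lambda$. For $1\le k\le p$,
$$\ell=\log\frac{f(\bX_{k:p}\mid\bZ)}{f(\bX_{k:p})}+\log f(\bX_{1:k-1}\mid\bX_{k:p},\bZ)-\log f(\bX_{1:k-1}\mid\bX_{k:p}),$$
where the last two terms are zero if $k=1$.

Let $A$ be the event that the first term exceeds $\log2$. Under the product of the laws of $\bZ$ and $\bX_{k:p}$, it has probability at most $P(A)/2$. Hence $P(A)\le2\beta(k)$.

Next, let $g$ be a density on $[0,1]^m$ whose logarithm is $K$-Lipschitz in each coordinate. For every $z$,
$$1\ge g(z)\prod_{i=1}^m\int_0^1e^{-K|u-z_i|}\,du\ge g(z)\Big(\frac{1-e^{-K}}K\Big)^m\ge\frac{g(z)}{(1+K)^m}.$$
The second term is therefore at most $l(k-1)\log(1+pL^2)$.

The third term exceeds $k$ with probability at most $e^{-k}$, because the cube has volume one. Altogether,
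$$P(\ell>k\lambda)\le2\beta(k)+e^{-k}.$$
Together with $\ell\le2p\log L$, this gives \eqref{eq:info2}. Together with $\E\,\ell\le\lambda\sum_{k=0}^{p-1}P(\ell>k\lambda)$, it gives \eqref{eq:info1}.
\end{proof}

\begin{lemma}\label{lem:trunc}
For all $p\ge1$, we have $|\theta-\theta_p|\le C\,(J_p/p)^{2d/(2d+1)}$.
\end{lemma}

\begin{proof}
Now let $\bZ=(\bX_t)_{t\le-1}$, and let $\Delta_j$ be the conditional mutual information of $\bX_0$ and $\bZ$ given $\bX_{-j:-1}$. Conditioning reduces entropy, so $\Delta_j$ is nonincreasing. By stationarity and the chain rule, $J_p=\sum_{j=0}^{p-1}\Delta_j\ge p\Delta_p$. The conditional mutual information of $\bX_{0:s}$ and $\bZ$ given $\bX_{-p:-1}$ is thus
$$\sum_{j=p}^{p+s}\Delta_j\le(s+1)J_p/p .$$

Let $g$ be the conditional density of $\bX_{0:s}$ given $\bZ$, and let $g_p=\E[g\mid\bX_{-p:-1}]$. Both are at most $L^{s+1}$. The Kullback--Leibler divergence dominates $\int(\sqrt g-\sqrt{g_p})^2$, so
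$$\E\int(g-g_p)^2\le CJ_p/p .$$

Let $e(u)$ and $r(u)$ be the integrals of $g$ and $Y_sg$ over all coordinates of $\bX_{0:s}$ except $X_0=u$. Define $e_p$ and $r_p$ from $g_p$ in the same way. Let $F$ be either $e-e_p$ or $r-r_p$. Then $\E\int F^2\le CJ_p/p$ by Jensen's inequality. Also $|F^{(d)}|\le C$, since $g$ is a product of $s+1$ transition densities and $g_p$ is an average of such products.

Compare $F(x)$ with its average against a bounded kernel on $[x-h,x+h]$ that reproduces polynomials of degree below $d$. Taylor's formula and the Cauchy--Schwarz inequality give
$$F(x)^2\le C\Big(h^{-1}\int F^2+h^{2d}\Big),\qquad0<h\le\min(x,1-x).$$
Taking expectations and optimising over $h$, with $J_p/p\le2\log L$, yields
\begin{equation}\label{eq:point}
\E\,F(x)^2\le C(J_p/p)^{2d/(2d+1)} .
\end{equation}

Evaluate all functions at $x$. With $m=r/e$, we have $\theta=\E\,m$ and $m_p=r_p/e_p$. Conditioning on $\bX_{-p:-1}$ shows that $\E[(m-m_p)e/e_p]=\E[(r-m_pe)/e_p]=0$. Hence
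$$\theta-\theta_p=\E\Big[(m-m_p)\frac{e_p-e}{e_p}\Big],\qquad m-m_p=\frac{(r-r_p)-m_p(e-e_p)}{e}.$$
Since $e,e_p\ge1/L$ and $0\le m_p\le1$, the claim follows from \eqref{eq:point}.
\end{proof}

\begin{lemma}\label{lem:est}
If $p\ge2$ and $p+s\le n/2$, then
$$\E|\hat\theta_p-\theta_p|\le\frac Cp+Cp^{4lp}\,\sigma,\qquad\text{where }\sigma^2=\frac1n\Big(p+\sum_{k=1}^n\alpha(k)\Big).$$
\end{lemma}

\begin{proof}
For a cube $B$, let $\pi_B$, $e_B$ and $r_B$ be the expectations of
$$1\{\bX_{-p:-1}\in B\},\qquad1\{\bX_{-p:-1}\in B,\,X_0\in I_x\},\qquad Y_s\,1\{\bX_{-p:-1}\in B,\,X_0\in I_x\}.$$
Let $\hat\pi_B$, $\hat e_B$ and $\hat r_B$ be the corresponding averages over $t\in[p+1,n-s]$, and let $\hat m_B$ be the value of $\hat m$ on $B$. Then $\hat\theta_p=\sum_B\hat\pi_B\hat m_B$, with $\hat m_B\in[0,1]$ and $\hat m_B\hat e_B=\hat r_B$.

Moving $(X_0,\bX_{-p:-1})$ within $I_x\times B$ changes the log-density of $\bX_{-p:s}$ by at most $(pl+1)(p+s+1)L^2p^{-3}\le C/p$. So the oscillation of $m_p$ on $I_x\times B$ is at most $C/p$. The ratio $r_B/e_B$ is an average of $m_p$ over this set. Therefore
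$$\Big|\sum_B\pi_B\,r_B/e_B-\theta_p\Big|\le C/p .$$

Two variables with values in $[0,1]$ that depend on times at least $k$ apart have covariance at most $4\alpha(k)$ in absolute value. Hence each of the three averages has standard deviation at most $C\sigma$. Moreover,
$$|\hat m_B-r_B/e_B|\le\frac{|\hat r_B-r_B|+|\hat e_B-e_B|}{e_B},\qquad e_B\ge L^{-p-1}p^{-3(pl+1)} .$$
There are $p^{3pl}$ cubes, so
$$\E\Big|\hat\theta_p-\sum_B\pi_B\,r_B/e_B\Big|\le C\big(p^{3pl}+L^{p+1}p^{3(pl+1)}\big)\sigma\le Cp^{4lp}\sigma .$$
Adding the two bounds completes the proof.
\end{proof}

\end{document}
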